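# Private Everlasting Prediction for All Learnable Classes: Tight Sample Complexity With Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor receives one labeled sample and then labels an endless stream of queries, protecting both the sample and the queries. The published constructions handle total binary classes. They need a sample quadratic in the inverse privacy parameter $1/\varepsilon$, although a single private prediction costs only $1/\varepsilon$. This paper determines which classification problems admit such a predictor and what the worst-case cost is. If a class can be learned to constant error from $d$ examples, it has a private everlasting predictor with error $\alpha$ that uses $\tilde O(d/(\alpha\varepsilon^2))$ examples. The class may be partial and may have infinitely many labels. We also prove a matching lower bound of $\Omega(d/(\alpha\varepsilon^2))$, for a partial binary class and for a total multiclass class. The predictor retrains on its own outputs, and it keeps its error bounded by passing on a soft label and a list of candidate labels for each query.

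## 1 Introduction

Differential privacy can make an easy learning problem impossible. For example, no private algorithm learns thresholds over an infinite domain [3]. Private prediction [12] avoids this obstacle by keeping the hypothesis secret and releasing only its answers. Naor, Nissim, Stemmer and Yan [23] showed that such a service can run forever. Their predictor retrains on the queries that it has answered, so it has to protect the queries too.

For a total binary class of VC dimension $d$, their construction uses $\tilde O(d^2/(\alpha\varepsilon^2))$ examples. It stops errors from accumulating by relabeling past queries with a concept from the class, and the analysis of this step relies on uniform convergence. Partial classes [2] and classes with infinitely many labels [6] can be learnable without uniform convergence, so they are not covered. The factor $1/\varepsilon^2$ is also unexplained. It appears in the specialized predictors of Stemmer [25], whereas one private prediction needs only $\tilde O(d/(\alpha\varepsilon))$ examples [12]. We therefore ask:

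> *Does every learnable class admit private everlasting prediction, and is the quadratic price of privacy necessary?*

The first answer is yes, and so is the second in the worst case over classes. The paper makes three contributions.

- We prove a lower bound of $\Omega(d/(\alpha\varepsilon^2))$ whenever $\delta\le\varepsilon^2$. It applies even if the predictor answers only as many queries as it has training examples.
- We construct a predictor for every learnable class, with no restriction on the number of labels. It uses $\tilde O(d/(\alpha\varepsilon^2))$ examples, where $d$ is the non-private sample size for constant error.
- We deduce the worst-case sample complexity, up to logarithms, for partial classes in terms of the VC dimension and for multiclass classes in terms of the DS dimension.

The results concern sample size. The predictor is not computationally efficient.

## 2 Related Work

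**Private Prediction.** Dwork and Feldman [12] and Bassily, Thakkar and Thakurta [4] answer queries by a noisy vote among teachers trained on disjoint samples. Naor et al. [23] run such a vote in phases and train each phase on the queries of the previous one. We use the same outline. They asked whether their dependence on the VC dimension can be made linear. Stemmer [25] achieved this for rectangles and decision stumps. Yan [26] answers long adversarial streams without protecting the queries.

**Stability, Lists and Tracing.** Lipschitz extensions were used for privacy by Blocki et al. [5] and Kasiviswanathan et al. [18]. Kohli and Laskowski [20] and Linder et al. [22] privatize a function by examining its values after a few deletions. Our early phases use an online version of that idea. The passage from leave-one-out bounds to high-probability bounds follows Aden-Ali et al. [1]. Lists as a way to handle infinitely many labels are due to Brukhim et al. [6], and Cohen et al. [9] construct lists from non-realizable data. The lower bound is a tracing argument [7, 15], in the score-function form that Cai, Wang and Zhang [8] applied to the Bradley–Terry model.

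Our predictor has two stages. The early phases use teachers whose soft labels change very little when an example is deleted. These teachers can answer many queries privately, but each phase may multiply the error by a constant. After a doubly logarithmic number of phases, the sample has grown by a large polynomial factor. The late phases spend this surplus on an update whose errors are additive and summable.

Section 3 states the results and describes the predictor. Section 4 applies the results to three learning frameworks. The proofs are in the appendix.

## 3 Methodology

### 3.1 Preliminary

Let $\mathcal X$ be the instance space and $\mathcal Y$ the label space. We take both to be countable, to avoid questions of measurability. Fix a default label $y_0$, and break all ties by a fixed rule.

A class $\mathcal H$ is a set of possibly partial functions from $\mathcal X$ to $\mathcal Y$. A learning problem consists of a target $h\in\mathcal H$ and a distribution $P$ on whose support $h$ is defined. The error of a hypothesis $g$ is $P(g\ne h)$. A labeled sample is *realizable* if some member of $\mathcal H$ agrees with all of it.

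We call $\mathcal H$ **$d$-learnable** if a deterministic learner $A:(\mathcal X\times\mathcal Y)^d\to\mathcal Y^{\mathcal X}$ has expected error at most $1/3$ on every learning problem. Every PAC learnable class is $d$-learnable for some $d$. Indeed, a randomized learner with expected error $1/6$ can be replaced by its most likely prediction.

Two distributions are $(\varepsilon,\delta)$-*indistinguishable* if $\nu(E)\le e^\varepsilon\nu'(E)+\delta$ for every event $E$, and likewise with their roles exchanged.

**Definition 1** ([23]). A predictor receives $n$ labeled examples. In each subsequent round, it selects a secret hypothesis, receives a query, and answers with the value of that hypothesis. It is an $(\alpha,\beta,\varepsilon,\delta)$-*private everlasting predictor* for $\mathcal H$ if it has the following properties.

- *Accuracy.* Suppose the training points and queries are i.i.d. from $P$, and the training labels are given by $h$. With probability at least $1-\beta$, every selected hypothesis has error at most $\alpha$.
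- *Privacy.* An adversary chooses the training set and, adaptively, the queries. At most once it poses a challenge by giving two versions of a training example or of a query. World $\iota\in\{0,1\}$ uses version $\iota$. The answer to a challenge query is withheld. For every finite horizon, the adversary's views in the two worlds are $(\varepsilon,\delta)$-indistinguishable.

A *soft label* is an element of
$$\mathcal V=\Big\{v\in[0,1]^{\mathcal Y}:\sum_y v_y\le1\Big\}.$$
This is a closed convex subset of $\ell_2(\mathcal Y)$ with diameter at most $\sqrt2$. We write $e_y$ for the indicator of a label and $e_g$ for the function $x\mapsto e_{g(x)}$. We also write $\|f\|_P^2=\mathbb E_{x\sim P}\|f(x)\|^2$.

### 3.2 Theoretical Analysis

We begin with the limit on what any predictor can achieve.

**Theorem 1.** *For every $d\ge1$, there are a partial binary class and a total multiclass class, both $3d$-learnable, with the following property. For $\alpha,\beta\le1/8$ and $\varepsilon\le1$, every $(\alpha,\beta,\varepsilon,\delta)$-private everlasting predictor for either class needs*
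$$n=\Omega\Big(\frac d\alpha\min\Big\{\frac1{\varepsilon^2},\frac1\delta\Big\}\Big).$$

The proof is in A.1. In these classes, any two points of the same component together reveal the label of one of them. The answers of an accurate predictor must be correlated with these pairwise outcomes, and the correlation exposes individual points.

**Theorem 2 (Main theorem).** *Let $\alpha,\beta,\varepsilon,\delta\in(0,1/2]$. Every $d$-learnable class has an $(\alpha,\beta,\varepsilon,\delta)$-private everlasting predictor with*
$$n\le\frac{d}{\alpha\varepsilon^2}\Big(\ln\frac d{\alpha\beta\varepsilon\delta}\Big)^{O(1)}.$$

The learner $A$ enters the proof only through the standard compression scheme obtained from boosting [10]. For a collection $s$ of labeled examples, let $\mathcal G_m(s)$ consist of the constant $y_0$ and all plurality votes of $\lceil18\ln(2m)\rceil$ hypotheses $A(s')$ with $s'\in s^d$. Each vote is specified by $r_m=d\lceil18\ln(2m)\rceil$ examples.

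**Lemma 1.** *Every realizable sample $s$ of size at most $m$ is fitted exactly by a member of $\mathcal G_m(s)$.*

The predictor runs in phases $i=0,1,\dots$. Phase $i$ takes $n_i$ *records* as input, uses fresh randomness, and handles $n_{i+1}$ queries. For each query it produces an *output*, which includes the answer. The pairs (query, output), in their order of arrival, are the records of the next phase. The records of phase 0 are the training examples.

Call a phase $(\varepsilon',\delta')$-*private* if, against any adaptive adversary, its outputs are $(\varepsilon',\delta')$-indistinguishable in each of two cases:

- one input record is changed;
- one query is changed and its output is withheld.

**Lemma 2.** *If phase $i$ is $(\varepsilon/2,\delta_i)$-private for every $i$, then the predictor is private with parameters $(\varepsilon,2\sum_i\delta_i)$.*

Both lemmas are proved in A.2. The construction uses the parameters
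$$\ell=\Big\lceil C_0\ln\frac d{\alpha\beta\varepsilon\delta}\Big\rceil,\quad m=\Big\lceil\frac{\ell^cd}\alpha\Big\rceil,\quad b=\Big\lceil\frac{16}\varepsilon\Big\rceil,\quad k=200\ell,\quad I=\lceil\log_2\ell\rceil .$$
The absolute constant $c\ge4$ is fixed in A.5, and $C_0$ is then chosen sufficiently large. This makes $\ell$ exceed any given constant and ensures
$$3mb^2\ell^{10}\le e^\ell,\qquad \Big(\frac m{\alpha\beta\varepsilon\delta}\Big)^2\le2^{\ell/100}.\tag{1}$$
In the lemmas below and their proofs, the constants in $O(\cdot)$ depend on neither $c$ nor $C_0$.

### 3.3 Stable soft labels

An early teacher has $3m$ slots. They hold labeled examples $s=((x_i,\hat y_i))_{i\le m}$ and unlabeled points $u=(u_1,\dots,u_{2m})$.

**Lemma 3.** *There is a deterministic rule that assigns to every set $D$ of slots a function $f_D:\mathcal X\to\mathcal V$ that does not depend on the contents of $D$, with the following guarantee. Suppose the $3m$ points are i.i.d. from $P$ and $s$ is independent of $u$. Let $W$ be the number of wrong labels in $s$. With probability at least $1-5e^{-10\ell}$, every $D$ with $|D|\le2k$ satisfies*
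$$\|f_D-f_\emptyset\|_P^2=O\Big(\frac{\ell^2}m\Big),\qquad \|f_D-e_h\|_P^2=O\Big(\frac{W+d\ell^2}m\Big).$$

The proof, in A.3, uses Kirszbraun's extension theorem. The first bound has no factor $d$, which is why the sample size can be nearly linear. That bound concerns typical data, however, and privacy must hold for all data. The predictor therefore monitors stability on the queries that it actually receives.

For $i\le I$, set $T_i=b\ell^{10}2^{2^i}$ and $n_i=3mbT_i$. In an **early phase** $i<I$, write
$$T=T_i,\qquad q=n_{i+1}=\frac{3mT^2}{\ell^{10}},\qquad\theta=\frac{T^2}{\ell^7},\qquad\sigma^2=\frac1{1280\ell}.$$

1. Split the records into consecutive groups of size $b$, and retain a uniformly random record from each group. The first $mT$ retained records fill the labeled slots of $T$ teachers. The points of the others fill the unlabeled slots. Draw a threshold $100\ell+\mathrm{Lap}(2)$.

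2. Before query $x_t$, compute for each teacher $j$ and each set $D$ with $|D|\le k$
$$\rho_{j,t}(D)=\max_{\substack{E,E'\supseteq D\\|E|,|E'|\le2k}}\ \sum_{t'<t}\|f_{j,E}(x_{t'})-f_{j,E'}(x_{t'})\|^2 .$$
Let $w_{j,t}$ be the distribution on these sets with $w_{j,t}(D)\propto e^{-\rho_{j,t}(D)/\theta}$. Define
$$p_t=\frac1T\sum_{j,D}w_{j,t}(D)f_{j,D},\qquad \mathrm{sc}_t=\min\Big\{k,\ \max_j\min_{|D|\le k}\Big(|D|+\frac{\rho_{j,t}(D)}\theta\Big)\Big\}.$$

3. If $\mathrm{sc}_t+\mathrm{Lap}(4)$ exceeds the threshold, stop and answer $y_0$ for the rest of the phase.

4. Otherwise draw $\xi_t\sim N(0,\sigma^2)$. On query $x$, answer $\arg\max_yp_t(x)_y$ if $\max_yp_t(x)_y+\xi_t>3/4$, and answer $y_0$ if not. The output is just the answer.

**Lemma 4.** *Every early phase is $(\varepsilon/2,e^{-6\ell})$-private.*

The proof is in A.4.

### 3.4 Soft labels with lists

The constant in the second bound of Lemma 3 prevents us from using early phases forever. The late phases instead project soft labels onto convex sets. Such a projection does not increase the distance to any point of the set. To keep one accurate function close to all of these sets, the predictor also passes on lists that usually contain the true label.

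In a **late phase** $i\ge I$, write
$$q=n_{i+1}=\lceil n_i^{3/2}\rceil,\quad\omega=\omega_i=n_i^{1/100},\quad M=\lceil\omega^{10}\rceil,\quad T=\Big\lfloor\frac{n_i}{2M}\Big\rfloor,\quad\tau=\omega^{-2}.$$
There are $T$ teachers, trained on disjoint records. Each has a soft predictor $f$ and a list function $G$ with $|G(x)|\le\omega^4$.

In phase $I$, the teachers are those of Lemma 3. The first $mT$ records fill the labeled slots and the next $2mT$ fill the unlabeled slots. Each teacher uses $f=f_\emptyset$ and $G(x)=\{\arg\max_y f(x)_y\}$.

In a phase $i>I$, a record consists of a point $x$, a list $\mu$ of at most $\omega^3$ labels, and a soft label $v$. Its *pairs* are the examples $(x,y)$ with $y\in\mu$. Each teacher takes $M$ *fitting* records and $\lceil\omega^2\rceil m$ *candidate* records.

- **List.** Let $s$ be the multiset of pairs of the fitting records. While some $g\in\mathcal G_M(s)$ agrees with at least $M/\omega$ pairs that no previously selected hypothesis agrees with, select it. At most $\omega^4$ hypotheses are selected. Let $G(x)$ be the set of their values at $x$.
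- **Soft label.** Let $s'$ be the pairs of the candidate records, and let $\mathcal K=\mathrm{conv}\{e_g:g\in\mathcal G_m(s')\}$. Choose $f\in\mathcal K$ to minimize $\sum\|f(x)-v\|^2$ over the fitting records.

Every late phase handles a query $x$ as follows.

1. Each teacher submits the indicator vector of $G(x)$, together with the vector $f(x)$ in which entries below $\tau$ are set to zero.
2. The private histogram of A.6 estimates the two averages by vectors $\hat a$ and $\hat p$. Its error is always at most $\tau$ in every coordinate.
3. The output is the list $\mu=\{y:\hat a_y\ge1/2\}$, the soft label $v=(\hat p-\tau)_+$, and the answer $\arg\max_y v_y$.

Let $\bar f_i$ be the average of the teachers' soft predictors. Coordinatewise we have $\bar f_i(x)-3\tau\le v\le\bar f_i(x)$ and $v\geq 0$. Hence $v\in\mathcal V$ and
$$\|v-\bar f_i(x)\|\le\sqrt{3\tau}\le2/\omega_i.\tag{2}$$
Also $|\mu|\le4\omega_i^4\le\omega_{i+1}^3$, as the next phase requires.

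**Lemma 5.** *With probability at least $1-\beta/2$, every hypothesis of the early phases has error at most $\alpha$, and every teacher of phase $I$ satisfies $\|f-e_h\|_P^2\le\alpha/\ell$.*

**Lemma 6.** *The histogram can be implemented so that late phase $i$ is $(\varepsilon/2,2/n_i)$-private.*

**Lemma 7.** *With probability at least $1-\beta/2$, either some teacher of phase $I$ violates the bound of Lemma 5, or every hypothesis of every late phase has error at most $\alpha$.*

These lemmas are proved in A.5–A.7, and A.8 deduces Theorem 2.

## 4 Adaptations to three learning frameworks

In this section $\alpha,\beta\le1/8$, $\varepsilon\le1/2$ and $\delta\le\varepsilon^2$. A tilde hides powers of $\ln(d/(\alpha\beta\varepsilon\delta))$.

### 4.1 Partial concept classes

A partial binary class of VC dimension $d\geq 1$ is $3d$-learnable, because the one-inclusion predictor has expected error at most $d/(n+1)$ from $n$ examples [2, 17]. The partial class of Theorem 1 has VC dimension at most $d$.

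**Corollary 1.** *Over partial binary classes of VC dimension at most $d$, the worst-case sample complexity of private everlasting prediction is $\tilde\Theta(d/(\alpha\varepsilon^2))$.*

### 4.2 Multiclass learning

A total multiclass class is learnable exactly when its DS dimension is finite [6]. A class of DS dimension $d\geq 1$ is $O(d)$-learnable [24]. The total class of Theorem 1 has DS dimension at most $d$. Finally, the first hypothesis of an everlasting predictor already gives a PAC learner.

**Corollary 2.** *A total multiclass class admits private everlasting prediction for all positive parameters if and only if its DS dimension is finite. Over classes of DS dimension at most $d$, the worst-case sample complexity is $\tilde\Theta(d/(\alpha\varepsilon^2))$.*

### 4.3 Total binary classes

Theorem 2 includes the dependence on the VC dimension that was asked for in [23], up to logarithms.

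**Corollary 3.** *Every total binary class of VC dimension $d\geq 1$ has a private everlasting predictor that uses $\tilde O(d/(\alpha\varepsilon^2))$ examples.*

Theorem 1 does not cover total binary classes, so we make no claim that $1/\varepsilon^2$ is necessary for them.

## 5 Conclusion

For classification, private everlasting prediction is possible exactly when ordinary learning is possible. Its worst-case sample complexity is $\tilde\Theta(d/(\alpha\varepsilon^2))$, and the upper bound does not depend on the number of labels. Stable soft labels give the nearly linear dependence on $d$, and lists together with convex projection keep the error bounded forever. We have not tried to optimize the logarithmic factors or the running time.

## A Appendix

We use the following concentration bounds several times. Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration, and let $\Sigma=\sum_t\mathbb E[Z_t\mid\text{past}]$. Each of the inequalities
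$$\sum_tZ_t\le2\Sigma+\lambda,\qquad\Sigma\le2\Big(\sum_tZ_t+\lambda\Big)\tag{3}$$
holds with probability at least $1-e^{-\lambda}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$.

### A.1 Proof of Theorem 1

**The classes.** A *system* of size $N$ consists of labels $y_1,\dots,y_N\in\{0,1\}$ and shares $s_{ij}\in\mathbb Z_4$ for $i\ne j$. The sum $s_{ij}+s_{ji}$ is read as two bits. The first bit selects an endpoint of the pair $\{i,j\}$, and the second is required to equal the label of that endpoint. We say that the pair *reveals* that endpoint.

A partial concept is given by $d$ systems of a common size $N$, called components. Index $i$ of component $a$ gives the point $(N,a,i,(s_{ij})_{j\ne i})$, with label $y_i$. The concept also gives label 0 to a fixed dummy point, and it is undefined elsewhere. The partial class contains all such concepts for all $N$. The total class is obtained by giving each concept a new label of its own, its *name*, wherever it was undefined.

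Consider the following learner. If the sample contains a name, it outputs the named concept. Otherwise it uses the label of the test point if that point is in the sample or is revealed by its pair with a sample point, and it predicts 0 in all other cases.

Take any $n+1$ realizable examples. If a name occurs, there is at most one leave-one-out mistake. If none occurs, there is at most one mistake per component, because of any two distinct points in a component one is revealed. The expected error is therefore at most $d/(n+1)$, and both classes are $3d$-learnable.

No set of $d+1$ points is shattered by the partial class, since it contains the dummy or two points of one component. So the VC dimension is at most $d$. For the DS dimension, recall that a pseudo-cube is a finite nonempty set of patterns in which each pattern has, for each coordinate, a neighbor differing in that coordinate alone. In dimension at least two, no such pattern can contain a name. The pseudo-cube is then a binary cube, so the DS dimension is at most $d$.

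**The hard problem.** Suppose a predictor uses $n$ examples, and put $N=12n^2$. In each component, give every index an independent uniform label $y_i$ and an independent uniform strength $u_i\in(0,1)$. Independently for each pair, let $\{i,j\}$ reveal $i$ with probability $u_i^2/(u_i^2+u_j^2)$. Draw the shares uniformly subject to the resulting sums. Let $P$ spread mass $8\alpha$ uniformly over the $dN$ points and put the remaining mass on the dummy.

Consider the $2n$ positions formed by the training set and the first $n$ queries. Generate each position from a uniform component, a uniform index, and a bit that makes it *active* with probability $8\alpha$. Inactive positions hold the dummy. We condition throughout on the $2n$ indices being distinct. This event has probability at least $5/6$ and is independent of the other draws just listed. From now on we index labels and strengths by position.

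For a query position $t$, let $R_t$ indicate that the answer is correct. Before conditioning, an active query is answered wrongly with probability at most $\beta+1/8\le1/4$. After conditioning we therefore have
$$\mathbb E[R_t\mid t\text{ active}]\ge0.7.\tag{4}$$

Write $z\sim t$ if $z$ and $t$ are distinct active positions in the same component. In that case, let $\chi_{zt}$ indicate that their pair reveals $t$, and define
$$p_{zt}=\frac{u_t^2}{u_t^2+u_z^2},\qquad\psi_{zt}=\frac{2(1-u_t)}{u_t}(\chi_{zt}-p_{zt}).$$
Otherwise let $\psi_{zt}=0$. Note that $\partial p_{zt}/\partial u_t=2p_{zt}(1-p_{zt})/u_t$. Conditionally on $z\sim t$ and on $u_z$, it follows that
$$\mathbb E|\psi_{zt}|\le2\int_0^1\frac{\partial p_{zt}}{\partial u_t}\,du_t\le2,\qquad\mathbb E\psi_{zt}^2\le\int_0^\infty\frac{4u_z^2\,du}{(u^2+u_z^2)^2}=\frac\pi{u_z}.\tag{5}$$

**Accuracy forces correlation.** Fix an active query $t$, all activity bits, components and indices, and all strengths except $u_t$. Let $g(u)$ be the conditional expectation of $R_t$ when $u_t=u$.

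At $u=0$, no sampled pair reveals $t$. The predictor's input is then independent of $y_t$, so $g(0)\le1/2$. The strength $u_t$ affects the law of the input only through the variables $\chi_{zt}$. Differentiating their product law gives
$$g'(u)=\sum_{z\sim t}\mathbb E\Big[R_t\,\frac2u(\chi_{zt}-p_{zt})\Bigm|u_t=u\Big].$$
Now use $\int_0^1g(u)\,du-g(0)=\int_0^1(1-u)g'(u)\,du$ and average over the fixed variables, which (5) permits. By (4),
$$\sum_z\mathbb E[R_t\psi_{zt}]\ge0.2\cdot8\alpha.$$
Let $S_z=\sum_tR_t\psi_{zt}$, where the sum is over query positions $t\ne z$. Then
$$\sum_z\mathbb ES_z\ge1.6\,\alpha n.\tag{6}$$

**Privacy limits correlation.** Run the predictor with position $z$ replaced by the dummy. Let $S'_z$ be the statistic $S_z$ evaluated on the answers of this run, with the same coefficients $\psi_{zt}$.

One share of a pair is uniform whatever the sum is. Thus, given the positions, labels and strengths, the new input is independent of $(\chi_{zt})_t$. Hence $\mathbb ES_z'=0$, and the cross terms of $\mathbb E(S_z')^2$ vanish. Put $\nu=8\alpha n/d$ and $\Psi_z=\sum_t|\psi_{zt}|$. Conditionally on $z$ being active, (5) gives
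$$\mathbb E|S_z'|\le\mathbb E\sqrt{\pi\nu/u_z}=2\sqrt{\pi\nu},\qquad\mathbb E\Psi_z\le2\nu.$$

For a fixed concept, strengths and input, $S_z$ is a function of the answers outside position $z$, and it is bounded by $\Psi_z$. Apply privacy to its positive and negative parts and then average. This yields
$$\mathbb ES_z\le\mathbb ES'_z+(e^\varepsilon-1)\mathbb E|S_z'|+2\delta\,\mathbb E\Psi_z\le8\alpha\big(4\varepsilon\sqrt{\pi\nu}+4\delta\nu\big).$$
Summing over the $2n$ positions and comparing with (6), we get
$$0.1\le4\varepsilon\sqrt{\pi\nu}+4\delta\nu.$$
Thus $\nu=\Omega(\min\{\varepsilon^{-2},\delta^{-1}\})$. The learning problems used here belong to both classes. ∎

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1.** The empty sample is fitted by the constant $y_0$. Otherwise, for every distribution on $s$, some $A(s')$ with $s'\in s^d$ has error at most $1/3$. By the minimax theorem, some distribution over these hypotheses is correct on each example with probability at least $2/3$. Draw $\lceil18\ln(2m)\rceil$ hypotheses from it. By Hoeffding's inequality, a given example lacks a correct strict majority with probability at most $1/(2m)$. A union bound completes the proof. ∎

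**Lemma 2.** We may take the adversary to be deterministic, and we may show it all outputs except that of the challenge. A challenge in the training set changes one record of phase 0, and all later phases are post-processing.

Suppose next that the adversary can challenge only in phase $i$. Condition on the history before that phase, which has the same law in both worlds. The visible outputs of phase $i$ are $(\varepsilon/2,\delta_i)$-indistinguishable. Given these outputs, the inputs of phase $i+1$ differ in at most one record. Indistinguishability is preserved under mixtures, so the outputs of phase $i+1$ are conditionally $(\varepsilon/2,\delta_{i+1})$-indistinguishable. Later phases are post-processing. Basic composition gives the parameters $(\varepsilon,\delta_i+\delta_{i+1})$.

For a general adversary, partition any event according to the phase of the challenge, which is determined by the view. For part $i$, apply the preceding bound to the adversary that cancels challenges outside phase $i$. The part with no challenge has the same probability in both worlds. Summing over $i$ proves the lemma. ∎

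### A.3 Proof of Lemma 3

**Step 1: a Lipschitz labeling map.** An *input* $z=(s,u)$ is a filling of the $3m$ slots in which any slot may be blank. Write $\mathrm{ham}$ for Hamming distance, and put
$$\Gamma=8(r_m\ln(2m)+10\ell)=O(d\ell^2).$$
For $w\in\mathcal Y^{2m}$, call $(z,w)$ *good* if the following hold:

- $s$ has no blanks and is realizable;
- $w_j=y_0$ whenever $u_j$ is blank;
- every $g\in\mathcal G_m(s)$ satisfies
$$|\{j:u_j\text{ not blank},\ g(u_j)\ne w_j\}|\le8\,|\{i:g\text{ mislabels }s_i\}|+\Gamma.\tag{7}$$

Let $(z,w)$ and $(z',w')$ be good. By Lemma 1, some $g\in\mathcal G_m(s)\cap\mathcal G_m(s')$ fits all entries on which $s$ and $s'$ agree. If $u_j=u'_j$ and $w_j\ne w_j'$, then $u_j$ is not blank and $g(u_j)$ differs from $w_j$ or from $w_j'$. Hence
$$\mathrm{ham}(w,w')\le16\,\mathrm{ham}(z,z')+2\Gamma.\tag{8}$$

Take a maximal family of good pairs whose inputs are at pairwise distance at least $\Gamma$. On this family, $\mathrm{ham}(w,w')\le18\,\mathrm{ham}(z,z')$. Embed inputs and label vectors in Hilbert spaces by taking the indicator of each coordinate. Squared distances are then twice the Hamming distances.

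Kirszbraun's theorem [19] says that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Apply it to $z\mapsto e_w$ on the family, and project the result onto $\mathcal V^{2m}$. We obtain a map $F$, defined on all inputs, with
$$\|F(z)-F(z')\|^2\le36\,\mathrm{ham}(z,z').\tag{9}$$
The input of every good pair is within distance $\Gamma$ of an input in the family. By (8) and (9),
$$\|F(z)-e_w\|\le12\sqrt\Gamma\qquad\text{for every good }(z,w).\tag{10}$$
Finally, replace $F(s,u)$ by the average of $\pi^{-1}F(s,\pi u)$ over all permutations $\pi$ of the unlabeled slots. This preserves (9) and (10), and it makes $F$ equivariant under these permutations.

**Step 2: the teacher.** For $m<t\le2m$, form the input $z_t^D(x)$ as follows. Blank the slots in $D$ and the unlabeled slots after $t$, and then write $x$ in unlabeled slot $t$. Define
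$$f_D(x)=\frac1m\sum_{t=m+1}^{2m}F(z_t^D(x))_t.$$
This function does not depend on the contents of $D$.

**Step 3: the correct labeling is good.** Let $s^*$ be $s$ with its labels corrected. Fix $r_m$ indices that specify a hypothesis $g\in\mathcal G_m(s^*)$, and condition on the corresponding points. Let $p$ be the error of $g$. Let $N_u$ count its mistakes on $u$, and let $N_s$ count its mistakes on the remaining labeled points, of which there are at least $m/2$. Then
$$\mathbb E e^{N_u/8-N_s}\le\exp\Big(2mp(e^{1/8}-1)-\frac{mp}2(1-e^{-1})\Big)\le1.$$
So (7) fails for $g$ with probability at most $e^{-\Gamma/8}$. There are at most $(2m)^{r_m}$ choices, including the constant hypothesis. Thus $((s^*,u),h(u))$ is good with probability at least $1-e^{-10\ell}$. It remains good if unlabeled slots are blanked and their labels are replaced by $y_0$.

**Step 4: from the sample to the distribution.** This step is the martingale argument of [1]. Fix $J\subseteq[2m]$ with $|J|\le m/2$. For $m<t\le2m$, let $\phi_t:\mathcal X^t\to[0,2]^t$ be equivariant under permutations of $[t]\setminus J$. Fix a number $Q$. We claim that, with probability at least $1-2e^{-\lambda}$, either $\sum_{j\le t}\phi_{t,j}(u_{\le t})>Q$ for some $t$, or
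$$\sum_t\mathbb E_{x\sim P}\,\phi_{t,t}(u_{<t},x)\le4(2Q+|J|+2\lambda).\tag{11}$$

Let $Z_t=\phi_{t,t}(u_{\le t})/2$. By (3), the left side of (11) is at most $4(\sum_tZ_t+\lambda)$, except with probability $e^{-\lambda}$.

Let $Z'_t=Z_t$ if $t\notin J$ and $\sum_j\phi_{t,j}(u_{\le t})\le Q$, and let $Z'_t=0$ otherwise. Let $\mathcal F_t$ be generated by the points indexed by $J$, the points after $t$, and the multiset of the remaining points. Then $\mathcal F_t\subseteq\mathcal F_{t-1}$, and $Z_t'$ is $\mathcal F_{t-1}$-measurable. By exchangeability,
$$\mathbb E[Z_t'\mid\mathcal F_t]\le\frac Q{2(t-|J|)}\le\frac Qm.$$
Applying (3) in decreasing order of $t$ gives $\sum_tZ_t'\le2Q+\lambda$, except with probability $e^{-\lambda}$. If none of the sums exceeds $Q$, then $\sum_tZ_t\le\sum_tZ'_t+|J|$. This proves the claim.

**Step 5: the two bounds.** Condition on $s$ and fix $D$ with $|D|\le2k$. Let $J$ be the set of unlabeled slots in $D$, and let
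$$\lambda=2k\ln(3m+1)+10\ell=O(\ell^2).$$
Apply Step 4 twice.

- For stability, take $\phi_{t,j}=\|F(z_t^D(u_t))_j-F(z_t^\emptyset(u_t))_j\|^2$. By (9), the sums never exceed $Q=36|D|$.
- For accuracy, take $\phi_{t,j}=\|F(z_t^D(u_t))_j-e_{h(u_j)}\|^2$. On the event of Step 3, (9) and (10) show that the sums never exceed $Q=72(W+|D|)+288\Gamma$.

Jensen's inequality and (11) give the two stated bounds. A union bound over the at most $(3m+1)^{2k}$ sets $D$ completes the proof. ∎

### A.4 Proof of Lemma 4

**Step 1: the weights track any stable set.** Fix a teacher and an arbitrary query sequence, and omit the index $j$. Let $N$ be the number of sets of at most $k$ slots, and let $\Lambda=2k+\ln N=O(\ell^2)$. Suppose $|D^*|\le k$ and $\rho_{t^*}(D^*)\le k\theta$. Put $a_t(D)=\|f_D(x_t)-f_{D^*}(x_t)\|^2\le2$. We show that
$$\sum_{t\le t^*}\sum_Dw_t(D)a_t(D)\le17\theta\Lambda^2.\tag{12}$$

The normalizer $Z_t=\sum_De^{-\rho_t(D)/\theta}$ is nonincreasing, and it lies in $[e^{-k},N]$ for $t\le t^*$. Let $A_t(D)=\sum_{t'<t}a_{t'}(D)$. Comparing both predictors with $f_{D\cup D^*}$ gives $A_t(D)\le2\rho_t(D)+2k\theta$. Therefore
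$$w_t(D)\le N^{-1}e^{\Lambda-A_t(D)/(2\theta)}.$$
Since $A_t(D)$ grows in steps of at most 2, the terms with $A_t(D)>2\theta\Lambda$ contribute at most
$$e^{\Lambda+1/\theta}\int_{2\theta\Lambda}^\infty e^{-a/(2\theta)}\,da\le2e\theta.$$

For the other terms, split time into at most $\Lambda$ intervals on which $\lfloor\ln Z_t\rfloor$ is constant. On an interval that starts at $t_0$, we have $w_t\le e\,w_{t_0}$. For each $D$, the values $a_t(D)$ with $A_t(D)\le2\theta\Lambda$ sum to at most $2\theta\Lambda+2$. Each interval therefore contributes at most $e(2\theta\Lambda+2)$, and (12) follows.

**Step 2: sensitivity.** Fix the retained positions. Consider two worlds that differ in one retained record, in which case put $\gamma=1$, or in one query, in which case put $\gamma=1/b$. Suppose all other queries agree. We claim:

(a) $|\mathrm{sc}_t^0-\mathrm{sc}_t^1|\le\gamma$ for all $t$.

(b) There is $V=O(\gamma^2\ell^{-3})$ such that $\mathrm{sc}^0_{t^*}\le k-1$ implies
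$$\sum_{t\le t^*}\|p_t^0(x_t)-p_t^1(x_t)\|^2\le V,$$
where the challenge round is omitted.

Suppose first that slot $a$ of one teacher is changed. For $|D|\le k-1$, the function $f_{D\cup\{a\}}$ and the number $\rho_t(D\cup\{a\})$ are the same in both worlds. That number is at most $\rho_t(D)$ in either world, which gives (a).

For (b), take $D^*=D\cup\{a\}$, where $D$ attains this teacher's minimum in world 0 at time $t^*$. Then (12) holds in both worlds with the same function $f_{D^*}$. The other teachers are unaffected. By Jensen's inequality, the sum is at most $68\theta\Lambda^2/T^2=O(\ell^{-3})$.

Suppose instead that one query is changed. Each $\rho_t(D)$ changes by at most 2, and $\theta\ge b^2\ell^{13}$, which gives (a). It also gives $|w_t^0(D)-w_t^1(D)|\le(8/\theta)w_t^0(D)$. For each teacher, let $D^*$ attain its minimum in world 0 at time $t^*$. Both weight vectors sum to one, so
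$$\Big\|\sum_D(w_t^0(D)-w_t^1(D))f_D(x_t)\Big\|^2\le\frac{64}{\theta^2}\sum_Dw_t^0(D)a_t(D).$$
Sum over $t$ using (12), and average over the teachers. The result is $O(\Lambda^2/\theta)=O(b^{-2}\ell^{-9})$, which proves (b).

**Step 3: the transcript.** Fix a deterministic adversary. Let $c_t=\max_yp_t(x_t)_y$. The *transcript* consists of the stopping round, if there is one, and the numbers $c_t+\xi_t$ in all earlier rounds other than the challenge.

Call a transcript *regular* if, when it is read in world 0, every round before the stop has $\mathrm{sc}_t^0\le k-1$ and every recorded round has $|\xi_t|<1/8$. In world 0, all Laplace variables are at most $40\ell$ in absolute value and all $|\xi_t|$ are below $1/8$, except with probability $3(q+1)e^{-10\ell}$. On that event the transcript is regular.

On a regular transcript, both worlds give the same visible answers and so receive the same queries, apart from the challenge. This follows by induction on the round. If the recorded number exceeds $3/4$, some label has mass above $5/8$ in world 0. By (b) and $\sqrt V<1/8$, that label has mass above $1/2$ in world 1.

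The density of a transcript is a product of Gaussian densities and the probability of its stopping round given the score sequence. By (a), the last factor differs between the worlds by a factor of at most $e^\gamma$. This is the usual sparse vector bound [13], obtained by shifting the threshold by $\gamma$ and the last noise variable by $2\gamma$. With $\Delta_t=c_t^0-c_t^1$, the logarithm of the density ratio is therefore at most
$$\gamma+\sigma^{-2}\sum_t\big(\xi_t\Delta_t+\Delta_t^2/2\big).$$

Set $\Delta_t=0$ if round $t$ is unrecorded, has $\mathrm{sc}_t^0>k-1$, or follows a violation of regularity. Then $\Delta_t$ is determined before $\xi_t$ is used, and (b) gives $\sum_t\Delta_t^2\le V$ on every path. The Gaussian martingale bound gives $\sum_t\xi_t\Delta_t\le\sigma\sqrt{20\ell V}$, except with probability $e^{-10\ell}$. The logarithm of the ratio is then at most $\gamma+O(\gamma\ell^{-1/2})\le2\gamma$.

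By (1), $q\le e^{3\ell}$. The argument is symmetric in the two worlds, so the views are $(2\gamma,e^{-6\ell})$-indistinguishable. For a changed query this suffices, because $2/b\le\varepsilon/2$.

**Step 4: subsampling.** Suppose one input record is changed, and fix the choices in all other groups. In world $\iota$, the view has law $\mu^\iota=(1-1/b)\nu+\nu^\iota/b$, according to whether the changed record is retained. By Step 3, the laws $\nu,\nu^0,\nu^1$ are pairwise $(2,e^{-6\ell})$-indistinguishable. Hence $\nu^0(E)\le e^2\mu^1(E)+e^{-6\ell}$ for every event $E$, and
$$\mu^0(E)\le\mu^1(E)+\nu^0(E)/b\le(1+e^2/b)\mu^1(E)+e^{-6\ell}.$$
Since $e^2/b\le\varepsilon/2$, the lemma follows. ∎

### A.5 Proof of Lemma 5

Define $\alpha_0=0$ and $\alpha_{i+1}=C(\alpha_i+d\ell^2/m)$, for a sufficiently large absolute constant $C\ge2$. Then $\alpha_i\le2C^id\ell^2/m$. Choose $c=\log_2C+4$. Since $I+1\le\log_2\ell+2$, we have
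$$\alpha_{I+1}\le2C^2\alpha/\ell^2\le\alpha/\ell.$$

We show by induction that the records of phase $i\le I$ were labeled by hypotheses of error at most $\alpha_i$. This holds for the training set.

Fix the retained positions, which are independent of the stream. Each label was produced by a hypothesis chosen before its point was drawn. For a given teacher, apply (3) to the indicators that a label is wrong and that its hypothesis has error at most $\alpha_i$. Except with probability $e^{-10\ell}$, the induction hypothesis implies $W\le2\alpha_im+10\ell$.

The teacher's unlabeled points arrived after its labeled records, so they are independent of those records. By Lemma 3, except with probability $5e^{-10\ell}$, every $D$ with $|D|\le2k$ then satisfies
$$\|f_D-e_h\|_P^2\le\alpha_{i+1}/64,\qquad\|f_D-f_\emptyset\|_P^2=O(\ell^2/m).$$
For $i=I$, this is the second assertion of the lemma.

Let $i<I$. The new queries are independent of the teachers. Apply (3) to $\|f_D(x_t)-f_\emptyset(x_t)\|^2/2$, with the value of $\lambda$ from A.3, and take a union bound over $D$. Except with probability $e^{-10\ell}$ per teacher, throughout the phase
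$$\rho_t(\emptyset)=O(\ell^2q/m)=O(T^2/\ell^8)\le\theta.$$
Thus $\mathrm{sc}_t\le1$. On the event that the noise variables are bounded as in A.4, the phase never stops. On the same event, the answer is correct at every $x$ with $\|p_t(x)-e_{h(x)}\|\le1/8$. Since $p_t$ is a convex combination of the functions $f_{j,D}$, the error is at most $64\|p_t-e_h\|_P^2\le\alpha_{i+1}$.

Each early phase has at most $e^{3\ell}$ teachers and queries, and phase $I$ has at most $e^{3\ell}$ teachers. The total failure probability is at most $(I+1)e^{-6\ell}\le\beta/2$. ∎

### A.6 Proof of Lemma 6

We use a bounded-noise form of the thresholded histogram of [21]. Each teacher submits a vector with entries in $[0,1]$ and at most $L=2\omega^4$ nonzero entries. Put
$$\varepsilon'=\frac{\varepsilon}{8\sqrt{q\ln n_i}},\qquad\delta'=n_i^{-3},\qquad K=\frac{2L}{\varepsilon'}\ln\frac{4(T+1)L}{\delta'}.$$
Add to each coordinate of the sum an independent $\mathrm{Lap}(2L/\varepsilon')$ variable clipped to $[-K,K]$. Replace all values that are at most $K$ by zero, and divide by $T$. The noise is drawn before the query arrives. The error in each coordinate is always at most
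$$\frac{2K}T=O\Big(\frac{\omega^{14}n_i^{-1/4}\ln^{3/2}n_i}{\varepsilon}\Big)\le\tau,$$
because $n_i^{1/4}=\omega^{25}$ and, by (1), $\omega\ge1/\varepsilon$.

A coordinate whose sum is zero is always reported as zero. So when one teacher changes, only the union of the two supports matters, and it has at most $(T+1)L$ coordinates. Without clipping, the Laplace mechanism on this union is $\varepsilon'$-private [11]. Clipping changes its output with probability at most $\delta'/4$. Each round is therefore $(\varepsilon',\delta')$-private with respect to one teacher.

A record affects only one teacher. By advanced composition [14], the $q$ adaptive rounds together have parameters
$$\Big(\varepsilon'\sqrt{2q\ln n_i}+q\varepsilon'(e^{\varepsilon'}-1),\ \ q\delta'+1/n_i\Big).$$
These are at most $(\varepsilon/2,2/n_i)$. Changing a query has no effect on the other outputs of the phase. ∎

### A.7 Proof of Lemma 7

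We restrict $\mathcal X$ to the support of $P$. By (1), every late phase has $\omega\ge(m/(\alpha\beta\varepsilon\delta))^2$.

**Step 1: reference functions.** For $B\subseteq\mathcal X$ and $U\sim P^m$, consider the examples $(x,h(x))$ with $x\in U\cap B$. Let $g_{U,B}$ be a hypothesis that fits them, chosen from Lemma 1 by a fixed rule. Define
$$f_B=\mathbb E_U\,e_{g_{U,B}}.$$
These functions are used only in the analysis. The hypotheses $g_{U,B}$ and $g_{U,B'}$ coincide unless $U$ meets $B\triangle B'$. Hence
$$\|f_B-f_{B'}\|_P\le2m\,P(B\triangle B').\tag{13}$$

The hypothesis $g_{U,B}$ is specified by at most $r_m$ points of $U$, and no point of $U$ lies in $B\cap\{g_{U,B}\ne h\}$. By the usual union bound for compression schemes [16], this set has mass above $\eta$ with probability at most $(2m)^{r_m}e^{-\eta m/2}$. Integrating and applying Jensen's inequality gives
$$\|f_B-e_h\|_P^2\le2P(\mathcal X\setminus B)+O(d\ell^2/m).\tag{14}$$

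Let $B_i$ be the set of points $x$ such that, in each of the phases $I,\dots,i$, at least three quarters of the teachers have $h(x)\in G(x)$. For $x\in B_i$, the list output in phase $i$ always contains $h(x)$.

For Steps 2 and 3, fix $i>I$ and condition on the teachers of all earlier phases. The records of phase $i$ are then i.i.d. Write $B=B_{i-1}$ and $\bar v(x)=\mathbb E[v\mid x]$, and consider one teacher of phase $i$.

**Step 2: the list retains the true label.** The correctly labeled pairs that no selected hypothesis agrees with form a realizable sample. By Lemma 1 and the stopping rule, there are fewer than $M/\omega$ of them. So fewer than $M/\omega$ fitting records have $x\in B$ and $h(x)\notin G(x)$.

The function $G$ is specified by at most $\omega^4r_M\le\omega^5$ pointers, each naming a record and a position in its list. There are $\exp(O(\omega^5\ln\omega))$ such specifications. For a fixed specification, the records that it does not name are independent of the resulting function.

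By Hoeffding's inequality, the probability of the event $\{x\in B,\ h(x)\notin G(x)\}$ exceeds its frequency on those records by more than $\omega^{-2}$ with probability at most $e^{-\omega^6}$. A union bound over the specifications gives
$$\mathbb E\,P\big(x\in B,\ h(x)\notin G(x)\big)\le2/\omega.$$
Averaging over the teachers and applying Markov's inequality, we obtain
$$\mathbb E\,P(B_{i-1}\setminus B_i)\le8/\omega_i.\tag{15}$$

**Step 3: the soft label stays near the reference.** Split the candidate records into $\lceil\omega^2\rceil$ groups of size $m$. Every record with $x\in B$ supplies the pair $(x,h(x))$. So $\mathcal K$ contains $e_{g_{U,B}}$ for the points $U$ of each group, and it contains the average of these functions. They are independent, with norm 1 and mean $f_B$. Hence
$$\mathbb E\,\mathrm{dist}(f_B,\mathcal K)\le1/\omega.\tag{16}$$

Condition also on $\mathcal K$, and let $\Pi$ be the projection onto it in the norm $\|\cdot\|_P$. The logarithm of the number of hypotheses that generate $\mathcal K$ is $O(d\ln^2\omega)\le\omega$. The squared loss of a mixture with weights $\lambda_g$ equals
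$$\sum_{g,g'}\lambda_g\lambda_{g'}\langle e_{g(x)}-v,\ e_{g'(x)}-v\rangle.$$
Apply Hoeffding's inequality to each of these inner products and take a union bound. The expected excess risk of $f$ over $\mathcal K$ is then $O(\sqrt{\omega/M})\le\omega^{-2}$. Since $\mathcal K$ is convex, the excess risk is at least $\|f-\Pi\bar v\|_P^2$. Thus
$$\mathbb E\|f-\Pi\bar v\|_P\le1/\omega.\tag{17}$$
The projection $\Pi$ is 1-Lipschitz. Together with (2), this gives
$$\|f-f_B\|_P\le\|f-\Pi\bar v\|_P+\|\bar f_{i-1}-f_B\|_P+\frac2{\omega_{i-1}}+\mathrm{dist}(f_B,\mathcal K).\tag{18}$$

**Step 4: summing over all phases.** Put $\mathcal E_i=\|\bar f_i-f_{B_i}\|_P+\|f_{B_i}-e_h\|_P$. Average (18) over the teachers, and use (13) to pass from $B_{i-1}$ to $B_i$ in both terms. By (15)–(17),
$$\mathcal E_i\le\mathcal E_{i-1}+\zeta_i,\qquad\zeta_i\ge0,\qquad\mathbb E\zeta_i=O(m/\omega_{i-1}).$$
The numbers $\omega_i$ at least double in each phase, so
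$$\mathbb E\sum_{i>I}\zeta_i=O(m/\omega_I)=O(\alpha^2\beta^2/m).$$
By Markov's inequality, $\sum_{i>I}\zeta_i\le\alpha/\ell$ with probability at least $1-\beta/2$.

Suppose the teachers of phase $I$ satisfy the bound of Lemma 5. Then $\|\bar f_I-e_h\|_P^2\le\alpha/\ell$. Each of their lists misses $h(x)$ with probability at most $4\alpha/\ell$, so $P(\mathcal X\setminus B_I)\le16\alpha/\ell$. By (14), $\mathcal E_I=O(\sqrt{\alpha/\ell})$. It follows that, for all $i\ge I$ simultaneously,
$$\|\bar f_i-e_h\|_P\le\mathcal E_i=O(\sqrt{\alpha/\ell}).$$

If $\|\bar f_i(x)-e_{h(x)}\|\le1/4$, then $v_{h(x)}\ge3/4-3\tau>1/2$, and the answer is correct for every value of the noise. Every hypothesis of phase $i$ therefore has error at most $16\|\bar f_i-e_h\|_P^2\le\alpha$. ∎

### A.8 Proof of Theorem 2

Lemmas 5 and 7 give accuracy with probability at least $1-\beta$. Lemmas 2, 4 and 6 give privacy, because $n_I\ge2^\ell$ and
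$$2\Big(Ie^{-6\ell}+\sum_{i\ge I}\frac2{n_i}\Big)\le\delta.$$
The number of training examples is
$$n_0=6mb^2\ell^{10}=O\Big(\frac{d\,\ell^{c+10}}{\alpha\varepsilon^2}\Big).\qquad∎$$
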